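\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Minimax LIL Regret: The Exact Price of Betting\\ on Unbounded Data on the Ville Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrawal and Ramdas showed that Robbins' sub-Gaussian mixture has regret of order $\ln^2(1/\alpha)/V_t+\ln(1/\alpha)+\ln\ln V_t$ on the Ville event, where its wealth never exceeds $1/\alpha$. We determine the best possible bounds of this kind. For variances $1\le V_t\le T$, the minimax regret on the Ville event is
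\[
\ln\ln T+\frac12\ln\ln\frac{\ln T}{\alpha}-\frac12\ln\pi-\ln\Big(\frac1\alpha\ln\frac1{1-\alpha}\Big)+o(1)
\]
as $T\to\infty$, uniformly over $\alpha$ bounded away from one. Without a horizon, and for $\alpha\le1/2$, a nondecreasing bound $g(V_t)$ can be guaranteed, up to a universal additive constant, if and only if $\sum_{k\ge0}\sqrt{\ln((k+1)/\alpha)}\,e^{-g(2^k)}\le1$. The upper bounds are deterministic and are attained by explicit mixtures. The lower bounds hold for every betting strategy, already on Gaussian data. We also give one mixture, tuned to neither $T$ nor $\alpha$, whose regret on every path is logarithmic in the best log-wealth in hindsight. This last bound extends to sub-$\psi$ bets for every convex $\psi$, as Agrawal and Ramdas anticipated.
\end{abstract}

\section{Introduction}
The method of mixtures \citep{robbins1970,rs1970} averages exponential supermartingales over a prior and then applies the inequality of \citet{ville1939}. The average $W_t$ is also the wealth of a gambler, so it has a regret $R_t$ against the best constant bet in hindsight. When the data are unbounded, no strategy keeps this regret bounded on all sequences. \citet{ar2025} proposed to control it on the \emph{Ville event} $\calE_\alpha=\{\sup_tW_t\le1/\alpha\}$, which has probability at least $1-\alpha$ under every sub-Gaussian law. Their main result (Theorem~4.1 there) gives, for Robbins' prior and on $\calE_\alpha$,
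\begin{equation}\label{eq:AR}
R_t\le C\Big(1+\frac{1+\ln^2(1/\alpha)}{V_t}+\ln\frac1\alpha+\ln\ln\big(c\sqrt{1+V_t}\big)\Big),
\end{equation}
where $V_t$ is the cumulative variance. Off the Ville event, the regret of that mixture can be almost the entire log-wealth of the best bet.

The present paper asks which conditional regret bounds are possible for any strategy. It turns out that the dependence on $\alpha$ in~\eqref{eq:AR} can be improved exponentially, and that the optimal bound can be found down to its constant term. Informally:
\begin{quote}
On the Ville event, an unknown scale costs $\ln\ln V_t$, and the confidence level costs only $\frac12\ln\ln(1/\alpha)$. No strategy pays less.
\end{quote}

\paragraph{Contributions.}
\begin{enumerate}
\item We give a mixture with a single regret inequality valid on all paths (Theorem~\ref{th:path}). For each $\eps>0$ it implies, simultaneously for all $\alpha$, that on $\calE_\alpha$
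\[
R_t\le(1+\eps)\ln(e+|\ln V_t|)+(\tfrac12+\eps)\ln\ln(e/\alpha)+C_\eps .
\]
\item We compute the minimax conditional regret over $1\le V_t\le T$ up to $o(1)$, with $\alpha$ allowed to shrink with $T$ at any rate (Theorem~\ref{th:minimax}). An explicit mixture attains it. As a consequence, the Darling--Erd\H{o}s limit law is an asymptotic upper bound for every sub-Gaussian process (Corollary~\ref{cor:DE}).
\item We characterize all attainable nondecreasing conditional regret bounds by a Kraft-type inequality (Theorem~\ref{th:kraft}). The characterization is nonasymptotic and is tight up to a universal additive constant.
\item We prove path-wise and conditional iterated-logarithmic regret bounds for sub-$\psi$ bets with arbitrary convex $\psi$ (Theorem~\ref{th:psi}). This extension was left open in the conclusion of \citet{ar2025}.
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:prelim} contains notation, background and related work. Section~\ref{sec:warm} is a warm-up that already improves~\eqref{eq:AR}. Section~\ref{sec:main} states and proves the two optimality theorems. Section~\ref{sec:psi} treats sub-$\psi$ bets, and Section~\ref{sec:conc} lists what remains open. Deferred proofs are in the appendices.

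\section{Preliminaries: Background and Literature}\label{sec:prelim}
\subsection{Setup}
A \emph{path} is a sequence $(S_t,V_t)_{t\ge0}$ starting at $(0,0)$, where $S_t=X_1+\dots+X_t$ is a sum of arbitrary real numbers, $V_t$ is nondecreasing, and $S_t=0$ if $V_t=0$. Times with $V_t=0$ have zero regret, and we ignore them. The bet $\eta\in\R$ has log-wealth $f_t(\eta)=\eta S_t-\eta^2V_t/2$. For a prior $\Pi$, put
\[
Z_t=\frac{S_t}{\sqrt{V_t}},\qquad L_t=\sup_{\eta}f_t(\eta)=\frac{Z_t^2}{2},\qquad
W_t=\int e^{f_t(\eta)}\,\Pi(d\eta),\qquad R_t=L_t-\ln W_t .
\]
Throughout, $\alpha\in(0,1)$ and $\ell=\ln(1/\alpha)$. The letter $N$ denotes a standard normal variable, $\pi$ is the usual constant, and $C$ is a universal constant that may change between occurrences. If $\Pi$ has density $p$, completing the square gives
\begin{equation}\label{eq:smooth}
e^{-R_t}=\sqrt{\frac{2\pi}{V_t}}\;\E\,p\Big(\frac{Z_t+N}{\sqrt{V_t}}\Big),
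\end{equation}
where the path is fixed and only $N$ is random.

We use a strong notion of guarantee for upper bounds and a weak one for lower bounds.

\begin{definition}\label{def:attain}
A \emph{profile} is a nondecreasing function $g:[1,\infty)\to\R\cup\{\infty\}$. At level $\alpha$, it is
\begin{itemize}
\item \emph{path-wise attainable} if there is a prior such that, on every path, $R_t\le g(V_t)$ whenever $V_t\ge1$ and $W_t\le1/\alpha$;
\item \emph{weakly attainable} if, for iid $N(0,1)$ data and $V_t=t$, there is a nonnegative supermartingale $W$ with $W_0=1$ such that $L_t-\ln W_t\le g(t)$ for all $t\ge1$, almost surely on $\calE_\alpha=\{\sup_tW_t\le1/\alpha\}$.
\end{itemize}
\end{definition}

The first property implies the second. In the second, the strategy need not be a mixture, and it may depend on $\alpha$ and $g$.

\subsection{Background}
\paragraph{Sub-Gaussian processes.}
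An adapted pair $(S_t,V_t)$ is \emph{sub-Gaussian} if $e^{f_t(\eta)}$ is a supermartingale for each $\eta$. With suitable $V_t$, this covers centered increments that are sub-Gaussian, symmetric, or of finite variance \citep{howard2020}. Every mixture is then a nonnegative supermartingale, and Ville's inequality gives $P(\calE_\alpha)\ge1-\alpha$. So each of our conditional bounds holds with probability at least $1-\alpha$ under all these laws.

\paragraph{The Darling--Erd\H{o}s theorem.}
Let $y_T=\ln\ln T+\frac12\ln\ln\ln T-\frac12\ln\pi$. For iid $N(0,1)$ data and $V_t=t$, the two-sided theorem of \citet{de1956}, written in terms of $L_t$, says that
\begin{equation}\label{eq:DE}
\lim_{T\to\infty}P\Big(\max_{t\le T}L_t>y_T+x\Big)=1-\exp(-e^{-x}),\qquad x\in\R .
\end{equation}
We use it only for the sharpness of Corollary~\ref{cor:DE}.

\subsection{Literature Review}
The closest works are \citet{ar2025} and its sequel \citep{ar2026}. The sequel hedges Robbins' mixture with a Gaussian one, which combines iterated-logarithmic conditional regret with the optimal growth rate. For bounded data, it proves a conditional bound with leading terms $\ln(1/\alpha)+\frac43\ln\ln V_t$, and shows that the eventual leading constant $1$ cannot be improved. In both papers the conditional bounds are at least linear in $\ln(1/\alpha)$.

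The behavior as $V_t\to\infty$ at fixed $\alpha$ is classical. It is governed by the integral test of Kolmogorov, Petrowsky, Erd\H{o}s and Feller, and \citet{rs1970} obtain boundaries with its $\frac32\ln\ln\ln$ correction from mixtures. \citet{sasai2019} prove the test game-theoretically, and \citet{sato2018} relate priors to upper-class functions. \citet{bals2026} describes such priors as equalizers, which hold the wealth constant along a boundary. Our minimax prior follows the same principle, and we make no claim to the coefficient $\frac32$. An integral test asks only whether a series converges. Theorem~\ref{th:kraft} shows that the value of a series determines the best bound at all times and all levels.

Concentration inequalities with polynomial factors in $\ln(1/\alpha)$, the analogue of our $\ln\ln(1/\alpha)$ terms, are known from peeling and from mixtures \citep{garivier2013,kk2021}. Combining geometric epochs with summable weights is the stitching method of \citet{howard2021}, and we use it for the easy half of Theorem~\ref{th:kraft}. Indexing bets by values of the rate function, as in Section~\ref{sec:psi}, comes from the peeling arguments of \citet{gc2011} and \citet{shin2021}.

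As for lower bounds, \citet{bals2014} proves finite-time anti-concentration of the right order. \citet{orabona2026} finds the sharp leading constant for the expected rejection time of betting tests with bounded payoffs, jointly in the level and the scale. \citet{corenflos2026} finds an iterated-logarithmic cost for a different regret, tied to log-optimality under an alternative. Our question needs additive precision, because the leading term $\ln(1/\alpha)$ of a rejection boundary cancels in the regret. Our proof borrows two tools: the flat-prior change of measure from the theory of repeated significance tests \citep{siegmund1985}, and the observation that a small drift cannot be detected early \citep{farrell1964}. For \emph{fixed} $\alpha$, the lower bound in Theorem~\ref{th:minimax} could also be deduced from~\eqref{eq:DE}. That route gives neither the uniformity in $\alpha$ nor the path-wise upper bound.

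\section{Warm-up: One Mixture for All Paths and All Levels}\label{sec:warm}
To improve~\eqref{eq:AR}, one has to change the prior. Take any prior on $[-1,1]$ and a path with $V_1=v$ and $S_t=\ell$ for all $t\ge1$. This path lies in $\calE_\alpha$, yet $R_1\ge\ell^2/(2v)-\ell$. Hedging with $N(0,\sigma^2)$ still leaves regret of order $\ell$ at $V_1=1$, since that component earns at most the fraction $\sigma^2/(1+\sigma^2)$ of $L_1$. We therefore use Robbins' shape both near zero and near infinity.

Call $H:\R\to\R$ a \emph{penalty} if it is $\frac12$-Lipschitz and $\int e^{-H(u)}du=1$. These conditions force $H\ge\ln4$. The function
\begin{equation}\label{eq:prior}
p_H(\eta)=|\eta|^{-1}e^{-H(\ln\eta^2)}
\end{equation}
is then a probability density on $\R$. Our default penalty is
\[
H_0(u)=\ln2+\ln w+\ln\ln w+2\ln\ln\ln w,\qquad w=e^e+|u| .
\]
Its Lipschitz constant is $e^{-e}(1+3/e)<\frac12$, and the substitution $x=\ln\ln w$ shows that $e^{-H_0}$ integrates to one.

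\begin{theorem}\label{th:path}
Let $H$ be a penalty and use the prior~\eqref{eq:prior}. On every path and at every time,
\begin{equation}\label{eq:allpaths}
R_t\le\frac12\ln(1+2L_t)+H\Big(\ln\frac{1+2L_t}{V_t}\Big)-\frac12 .
\end{equation}
For every $\alpha$, if $W_t\le1/\alpha$, then~\eqref{eq:allpaths} also holds with $1+2L_t$ replaced by
\[
A_t=4\big(\ell+H(-\ln V_t)\big)+2 .
\]
In particular, for $H=H_0$ and $D_t=e^e+|\ln V_t|+\ln(1+\ell)$, we have on $\calE_\alpha$
\begin{equation}\label{eq:cond}
\forall t,\qquad R_t\le\ln D_t+\tfrac12\ln(\ell+\ln D_t)+\ln\ln D_t+2\ln\ln\ln D_t+C .
\end{equation}
\end{theorem}

By~\eqref{eq:allpaths} with $H=H_0$, if $V_t\to\infty$ and $S_t/V_t\to\mu$, then $\ln W_t/V_t\to\mu^2/2$, which is the optimal growth rate. By~\eqref{eq:cond}, every path with $V_t\to\infty$ and bounded wealth eventually satisfies
\[
R_t\le\ln\ln V_t+\tfrac32\ln\ln\ln V_t+2\ln\ln\ln\ln V_t+C .
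\]

\begin{proof}
Let $B(x)=\frac12\ln x+H(\ln(x/V_t))$. As a function of $\ln x$, it is nondecreasing and $1$-Lipschitz. Put $\zeta=Z_t+N$ and $x=\E\zeta^2=1+2L_t$. Equation~\eqref{eq:smooth} reads $e^{-R_t}=\sqrt{2\pi}\,\E e^{-B(\zeta^2)}$. Also
\[
B(\zeta^2)\le B(x)+\max\{0,\ln(\zeta^2/x)\}\le B(x)+\zeta^2/(ex).
\]
Jensen's inequality gives $R_t\le B(x)+\frac1e-\frac12\ln(2\pi)\le B(x)-\frac12$, which is~\eqref{eq:allpaths}.

Suppose $W_t\le1/\alpha$. Since $B(x)\le B(1)+\ln x$ and $2\ln x\le x/2+1$,
\[
x=1+2\ln W_t+2R_t\le2\ell+2B(1)+x/2+1 .
\]
Thus $x\le A_t$, and $B(x)\le B(A_t)$. For $H=H_0$ we have $1\le A_t\le C(\ell+\ln D_t)$, hence $e^e+|\ln(A_t/V_t)|\le CD_t$. This gives~\eqref{eq:cond}.
\end{proof}

\section{Main Result: Optimal Conditional Regret}\label{sec:main}
Consider first the profile equal to $r$ on $[1,T]$ and to $\infty$ afterwards. Let $r_{\rm path}(T,\alpha)$ and $r_{\rm weak}(T,\alpha)$ be the infima of those $r$ for which it is path-wise and weakly attainable, respectively. Then $r_{\rm weak}\le r_{\rm path}$. Define
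\[
\kappa_\alpha=\int_0^1\frac{du}{1-\alpha u}=\frac1\alpha\ln\frac1{1-\alpha},\qquad
r_0(T,\alpha)=\ln\ln T+\frac12\ln\frac{\ell+\ln\ln T}{\pi}-\ln\kappa_\alpha .
\]

\begin{theorem}\label{th:minimax}
For every $\alpha_0\in(0,1)$, as $T\to\infty$,
\[
r_{\rm path}(T,\alpha)=r_0(T,\alpha)+o(1)\qquad\text{and}\qquad r_{\rm weak}(T,\alpha)=r_0(T,\alpha)+o(1),
\]
uniformly in $\alpha\in(0,\alpha_0]$.
\end{theorem}

So a mixture facing adversarial $(S_t,V_t)$ does as well, up to $o(1)$, as the best strategy designed for Gaussian data. The second theorem removes the horizon. For a profile $g$, let
\[
K_\alpha(g)=\sum_{k\ge0}\beta_k\,e^{-g(2^k)},\qquad\beta_k=\sqrt{\ln\frac{k+1}{\alpha}} .
\]

\begin{theorem}\label{th:kraft}
There is a universal constant $C$ such that, for every $\alpha\in(0,\frac12]$ and every profile $g$:
\begin{enumerate}
\item[(a)] if $K_\alpha(g)\le1$, then $g+6$ is path-wise attainable;
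\item[(b)] if $g$ is weakly attainable, then $K_\alpha(g)\le C$.
\end{enumerate}
Hence, in either sense, the infimum of the constants $c$ for which $g+c$ is attainable is within a universal constant of $\ln K_\alpha(g)$.
\end{theorem}

The condition plays the role that Kraft's inequality plays for code lengths. For an example, let $u_t=1+\log_2V_t$. Since $\sum_{u\ge1}1/(u\ln^2(eu))\le2$, part (a) gives a mixture such that, on $\calE_\alpha$ and whenever $V_t\ge1$,
\[
R_t\le\ln u_t+2\ln\ln(eu_t)+\tfrac12\ln\ln(u_t/\alpha)+7 .
\]
Applying both parts to a constant profile on $[1,T]$ shows that $r_{\rm path}$ and $r_{\rm weak}$ are within a universal constant of $\ln\ln(eT)+\frac12\ln\ln(\ln(eT)/\alpha)$, for \emph{all} $T\ge1$ and $\alpha\le\frac12$. Part (b) also shows that~\eqref{eq:cond} fails for every strategy if the coefficient $2$ of $\ln\ln\ln D_t$ is lowered to $1$, because the series then diverges.

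\paragraph{Confidence sequences from the minimax bound.}
On $\calE_\alpha$, a regret bound $r$ gives $L_t\le r+\ell$. With Theorem~\ref{th:minimax}, this conversion recovers the Gaussian limit law.

\begin{corollary}\label{cor:DE}
For every $x\in\R$, with the supremum taken over all sub-Gaussian processes,
\[
\lim_{T\to\infty}\ \sup P\Big(\exists t:\ 1\le V_t\le T,\ \frac{S_t^2}{2V_t}>y_T+x\Big)=1-\exp(-e^{-x}).
\]
\end{corollary}
\begin{proof}
Let $\delta>0$ and $\alpha=1-\exp(-e^{\delta-x})$. Then $r_0+\ell=y_T+x-\delta+o(1)$. For large $T$, Theorem~\ref{th:minimax} provides a mixture whose Ville event is disjoint from the event above. So the supremum is at most $\alpha$, and we let $\delta\to0$. The reverse inequality is~\eqref{eq:DE}.
\end{proof}

\paragraph{Proof sketch.}
Step 1 builds the priors. When the variance is $v$, the bets too small to have been tested still hold their initial stake, say $m(v)$. The bets near $S_t/V_t$ therefore need to supply only $1/\alpha-m(v)$ for the path to leave the Ville event. The minimax prior accordingly spends its mass at a rate proportional to $1-\alpha m(v)$, which produces $\kappa_\alpha$. Step 2 bounds what any strategy must spend. We stop when $|Z_t|$ comes close to the level at which the guarantee would force wealth $1/\alpha$. We then estimate the expected wealth required in each dyadic block, and use that the total is at most one. Step 3 applies this estimate to the two theorems.

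\subsection{Proofs of Theorems~\ref{th:minimax} and~\ref{th:kraft}}
Write $\Lambda=\ln T$ and $\kappa=\kappa_\alpha$. All limits as $T\to\infty$ are uniform in $\alpha\le\alpha_0$. Fix $d\in\R$, and let $r=r_0+d$ and $b=\sqrt{2(r+\ell)}$. Since $1\le\kappa\le1/(1-\alpha_0)$, we have $b^2/(2(\ell+\ln\Lambda))\to1$. Hence
\begin{equation}\label{eq:calib}
b\to\infty\qquad\text{and}\qquad\frac{\Lambda\,b\,e^{-r}}{\sqrt{2\pi}\,\kappa}\to e^{-d}.
\end{equation}

\subsubsection{Step 1: priors that attain the bounds}
\paragraph{Upper bound in Theorem~\ref{th:minimax}.}
Fix $\delta>0$, and let $r=r_0+\delta$ and $b=\sqrt{2(r+\ell)}$. Choose $\eps\in(0,\frac13]$ with $1+\eps<e^\delta$, and put $c=(1+\eps)b$. For $v\in[1,T]$, define
\[
q(v)=\frac\kappa\Lambda(1-\alpha)\,v^{\alpha\kappa/\Lambda},\qquad m(v)=\int_v^Tq(u)\,\frac{du}{u}.
\]
Since $T^{\alpha\kappa/\Lambda}=1/(1-\alpha)$, integration gives
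\[
m(1)=1,\qquad q(v)=\frac\kappa\Lambda\big(1-\alpha m(v)\big)\le\frac\kappa\Lambda=q(T).
\]
Let
\[
\tilde p(\eta)=\begin{cases}
q(T)\sqrt T/c,&|\eta|\le c/\sqrt T,\\
q(c^2/\eta^2)/|\eta|,&c/\sqrt T<|\eta|\le c,\\
0,&|\eta|>c.
\end{cases}
\]
This function is even, nonincreasing in $|\eta|$, and at most $\kappa/(\Lambda|\eta|)$. It gives mass $m(v)+2\kappa/\Lambda$ to $\{|\eta|\le c/\sqrt v\}$. Our prior is $p=\tilde p/(1+2\kappa/\Lambda)$.

Let $W(z,v)$ and $R(z,v)$ be the wealth and regret when $Z_t=z$ and $V_t=v$. Since $p$ is even, $W(z,v)=\int\cosh(\eta\sqrt v z)e^{-\eta^2v/2}p(\eta)\,d\eta$ is strictly increasing in $|z|$. Moreover, $p$ is a mixture of indicators of centered intervals, and $P(|z+N|\le a)$ decreases in $|z|$. So~\eqref{eq:smooth} shows that $R(z,v)$ is nondecreasing in $|z|$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
W(b,v)\ge1/\alpha\qquad\text{for all }v\in[1,T].
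\end{equation}
Indeed, $W_t\le1/\alpha$ then forces $|Z_t|\le b$, and $R_t\le R(b,V_t)\le b^2/2-\ell=r$.

Put $\theta=\eta\sqrt v$. We bound $\int e^{\theta b-\theta^2/2}\tilde p(\eta)\,d\eta$ from below on two regions.

\emph{The region $|\theta|\le(1-\eps)b$.} Its $\tilde p$-mass is at least $m(v)+\frac{2\kappa}\Lambda\big(1-\ln\frac{1+\eps}{1-\eps}\big)\ge m(v)$. The function $y\mapsto\ln\cosh(b\sqrt y)-y/2$ is concave and vanishes at $0$. At $y=b^2$ it is at least $b^2/2-\ln2$, which is positive for large $T$. Hence $\cosh(\theta b)e^{-\theta^2/2}\ge1$ for $|\theta|\le b$. By symmetry, the region contributes at least $m(v)$.

\emph{The region $|\theta-b|<\eps b$.} Here $\tilde p(\eta)\ge\tilde p(c/\sqrt v)=q(v)\sqrt v/c$. The contribution is at least $e^{b^2/2}\sqrt{2\pi}\,P(|N|<\eps b)\,q(v)/c$.

Adding the two and using $e^{b^2/2}=e^r/\alpha$, we get
\[
\alpha\Big(1+\frac{2\kappa}\Lambda\Big)W(b,v)\ge\alpha m(v)+Q\big(1-\alpha m(v)\big),\qquad
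Q=\frac{\sqrt{2\pi}\,\kappa e^r\,P(|N|<\eps b)}{(1+\eps)\Lambda b}.
\]
By~\eqref{eq:calib}, $Q\to e^\delta/(1+\eps)>1$. For large $T$, the right side is thus at least $1+(Q-1)(1-\alpha_0)\ge1+2\kappa/\Lambda$. This proves~\eqref{eq:goal}, and so $r_{\rm path}\le r_0+\delta$.

\paragraph{Theorem~\ref{th:kraft}(a).}
Let $w_k=\frac12\beta_ke^{-g(2^k)}+\frac1{2(k+1)(k+2)}$. Then $\sum_kw_k\le1$ and $\ln(1/w_k)\le2\beta_k^2$. Take the prior proportional to $\sum_kw_kN(0,2^{-k}\beta_k^2)$. A component $N(0,\sigma^2)$ has log-wealth $\frac{s}{1+s}L_t-\frac12\ln(1+s)$, where $s=\sigma^2V_t$. So for $2^k\le V_t<2^{k+1}$,
\begin{equation}\label{eq:component}
\ln W_t\ge\ln w_k+\frac{\beta_k^2}{1+\beta_k^2}L_t-\frac12\ln(1+2\beta_k^2).
\end{equation}
If $W_t\le1/\alpha$, then $\ln W_t\le\beta_k^2$, and~\eqref{eq:component} yields $L_t/(1+\beta_k^2)\le4$. We use~\eqref{eq:component} again, now with $1+2\beta_k^2\le4\beta_k^2$:
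\[
R_t\le\ln(1/w_k)+4+\ln(2\beta_k)\le g(2^k)+4+2\ln2\le g(V_t)+6 .
\]

\subsubsection{Step 2: what every strategy must spend}
From here on, $V_t=t$. Under $P_\eta$ the data are iid $N(\eta,1)$, and $P=P_0$. Fix a profile $g$ that is weakly attainable at level $\alpha$, and put
\[
Y_t=\min\{1/\alpha,\ e^{L_t-g(t)}\}.
\]
The two lemmas of this step are proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:budget}
For every stopping time $\tau\ge1$, we have $\E[Y_\tau;\tau<\infty]\le1$. In particular, $g\ge0$.
\end{lemma}

Write $g_k=g(2^k)$ and $b_k=\sqrt{2(g_k+\ell)}$. Call a finite set $J$ of integers \emph{$k_0$-admissible} if
\begin{equation}\label{eq:adm}
k\ge k_0,\quad b_k\ge k_0,\quad g_k\le k\ell\quad(k\in J),\qquad\qquad b_k^2\le(k-j)\,b_j^2\quad(j<k\text{ in }J).
\end{equation}

\begin{proposition}\label{prop:spend}
For every $\alpha_0\in(0,1)$ and $\delta>0$ there is $k_0=k_0(\alpha_0,\delta)$ such that, if $\alpha\le\alpha_0$ and $J$ is $k_0$-admissible, then
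\[
\frac{\ln2}{\sqrt{2\pi}}\sum_{k\in J}b_ke^{-g_k}\le(1+\delta)\,\kappa_\alpha .
\]
\end{proposition}

To prove it, fix $\eps\in(0,\frac1{20})$ with $2\eps<1-\alpha_0$. Set $\rho=(1-\eps)^{-3}$, so that $\rho^2<2$, and
\[
I_k=\{2^{k-1}+1,\dots,2^k\},\qquad a_k=\sqrt{b_k^2-2\eps\ell}\ \ge\sqrt{1-\eps}\;b_k .
\]
Let $\tau$ be the first $t$ such that $t\in I_k$ and $|Z_t|\ge a_k$ for some $k\in J$. Define
\[
\calA_k=\{\tau\in I_k,\ |Z_\tau|\le b_k\},\qquad F_k=P(\tau\le2^{k-1}).
\]
The next lemma says that a drift aimed at the boundary at time $n$ stops near time $n$, with small overshoot, unless noise has stopped it in an earlier block.

\begin{lemma}\label{lem:passage}
There is $k_0$, depending only on $\eps$, with the following property. If $J$ is $k_0$-admissible, $k\in J$, $n\in[\rho2^{k-1},2^k/\rho]$ is real, and $\eta=\pm a_k/\sqrt n$, then
\[
P_\eta(\calA_k,\ \tau>n/\rho)\ge1-F_k-\eps .
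\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:spend}]
Let $u_k=\E[Y_\tau;\tau\le2^k]$. This sequence is nondecreasing and, by Lemma~\ref{lem:budget}, lies in $[0,1]$. On $\{\tau\in I_j\}$ we have $L_\tau-g(\tau)\ge a_j^2/2-g_j=(1-\eps)\ell$. So $Y_\tau\ge\alpha^{-(1-\eps)}$ whenever $\tau<\infty$. Since $\alpha^{1-\eps}\le\alpha+\eps$, it follows that $F_k\le\alpha u_{k-1}+\eps$, and
\begin{equation}\label{eq:survive}
1-F_k-\eps\ge\Big(1-\frac{2\eps}{1-\alpha_0}\Big)(1-\alpha u_{k-1})>0 .
\end{equation}

Next, $e^{L_t}=\sqrt{t/(2\pi)}\int_\R e^{f_t(\eta)}d\eta$, and $e^{f_t(\eta)}$ is the likelihood ratio of $P_\eta$ to $P$ up to time $t$. Sum over the values of $\tau$ and apply Tonelli's theorem. Then substitute $\eta=\pm a_k/\sqrt n$ and use Lemma~\ref{lem:passage}. For $k\in J$, this gives
\begin{align*}
\E[e^{L_\tau};\calA_k]=\frac1{\sqrt{2\pi}}\int_\R\E_\eta[\sqrt\tau;\calA_k]\,d\eta
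&\ge\frac{2(1-F_k-\eps)}{\sqrt{2\pi}}\int_{\rho2^{k-1}}^{2^k/\rho}\sqrt{\frac n\rho}\;\frac{a_k\,dn}{2n^{3/2}}\\
&=\frac{a_k\ln(2/\rho^2)}{\sqrt{2\pi\rho}}\,(1-F_k-\eps).
\end{align*}
On $\calA_k$ we have $L_\tau-g_k\le\ell$, so $Y_\tau\ge e^{L_\tau-g_k}$. Together with~\eqref{eq:survive}, this shows
\[
c_\eps\,\frac{\ln2}{\sqrt{2\pi}}\,b_ke^{-g_k}\le\frac{u_k-u_{k-1}}{1-\alpha u_{k-1}}\le\int_{u_{k-1}}^{u_k}\frac{du}{1-\alpha u},
\]
where $c_\eps=(1-\eps)^2(1-2\log_2\rho)(1-2\eps/(1-\alpha_0))$. The integrals sum to at most $\kappa_\alpha$. Since $c_\eps\to1$ as $\eps\to0$, we may choose $\eps$ with $c_\eps\ge1/(1+\delta)$.
\end{proof}

\subsubsection{Step 3: the lower bounds}
\paragraph{Lower bound in Theorem~\ref{th:minimax}.}
Fix $\delta>0$, and suppose that the constant $r=r_0-\delta$ is weakly attainable on $[1,T]$. Let $J$ be the set of integers in $[\sqrt\Lambda,\log_2T]$, so that $|J|\ln2/\Lambda\to1$. On $J$, every $b_k$ equals $b=\sqrt{2(r+\ell)}$. Also $r\le\frac32\ln\Lambda+\frac\ell2$ and $\ell\ge\ln(1/\alpha_0)$. So $J$ is $k_0(\alpha_0,\delta)$-admissible for large $T$. Proposition~\ref{prop:spend} and~\eqref{eq:calib} now give $(1-o(1))e^\delta\le1+\delta$, which is false for large $T$. Hence
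\[
r_0-\delta\le r_{\rm weak}\le r_{\rm path}\le r_0+\delta
\]
for all large $T$ and all $\alpha\le\alpha_0$. This proves Theorem~\ref{th:minimax}. \qed

\paragraph{Theorem~\ref{th:kraft}(b).}
Indices with $g_k>3\beta_k^2$ contribute at most $\sum_ke^{-2\beta_k^2}\le1$ to $K_\alpha(g)$, so we discard them. Each remaining index has $b_k^2\le8\beta_k^2$.

We claim that it also has $\beta_k\le3b_k$. Apply Lemma~\ref{lem:budget} to the first $t\le2^k$ with $|Z_t|\ge b_k$, at which $Y_t=1/\alpha$. This gives $P(\max_{t\le2^k}|Z_t|<b_k)\ge1-\alpha\ge\frac12$. On that event, the $k+1$ independent standard normal variables
\[
S_1,\qquad 2^{-(j-1)/2}(S_{2^j}-S_{2^{j-1}}),\quad1\le j\le k,
\]
are all smaller than $3b_k$ in absolute value. Therefore $(k+1)P(|N|\ge3b_k)\le\ln2$. Since $b_k\ge1$, integrating the normal density over $3b_k\le|z|\le4b_k$ gives $P(|N|\ge3b_k)\ge(\ln2)e^{-8b_k^2}$. Thus $\ln(k+1)\le8b_k^2$. As $\ell\le b_k^2/2$, the claim follows.

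It now suffices to bound $\sum_kb_ke^{-g_k}$ over the remaining indices. Lemma~\ref{lem:budget} with $\tau=2^k$ gives
\[
1\ge e^{-g_k}\,\E[e^{N^2/2};|N|\le b_k]=2b_ke^{-g_k}/\sqrt{2\pi},
\]
so each term is at most $2$. Let $k_0=k_0(\frac12,1)$. We have $b_k\ge\frac13\sqrt{\ln(k+1)}$, $g_k\le3\ell+3\ln(k+1)$ and $\ell\ge\ln2$. So the first three conditions in~\eqref{eq:adm} hold for all remaining $k\ge k_1$, with $k_1$ universal. For remaining indices with $k-j\ge1000$,
\[
\frac{b_k^2}{b_j^2}\le72\,\frac{\beta_k^2}{\beta_j^2}\le72\big(1+\log_2(1+k-j)\big)\le k-j .
\]
Hence any finite set of remaining indices $k\ge k_1$ in one residue class modulo $1000$ is $k_0$-admissible. Proposition~\ref{prop:spend} bounds the sum over each class by a universal constant. The indices below $k_1$ add at most $2k_1$. This proves (b). The last assertion of the theorem follows from $K_\alpha(g+c)=e^{-c}K_\alpha(g)$. \qed

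\begin{remark}[The cost of not knowing $\alpha$]
The priors in Step 1 depend on $\alpha$. The prior in Theorem~\ref{th:path} does not, and at $V_t=1$ its bound~\eqref{eq:cond} is $\frac12\ln\ell+(1+o(1))\ln\ln\ell$. The extra term is needed. Suppose one strategy had $R_1\le\frac12\ln\ell+\ln\ln\ell+C$ on $\calE_\alpha$ for all large integers $\ell$. By~\eqref{eq:dominate} below, $W_1\ge e^{L_1-C}/(\sqrt\ell\ln\ell)$ almost surely on $\{\ell-1<L_1\le\ell\}$. Since $\E[e^{L_1};\ell-1<L_1\le\ell]\ge1/\sqrt{\pi\ell}$, summing over $\ell$ would give $\E W_1=\infty$.
\end{remark}

\section{Beyond sub-Gaussian bets}\label{sec:psi}
Let $\psi:\R\to[0,\infty]$ be convex and lower semicontinuous with $\psi(0)=0$. Infinite values mark unavailable bets, so one-sided games are included. In this section,
\[
f_t(\eta)=\eta S_t-\psi(\eta)V_t,\qquad L_t=\sup_\eta f_t(\eta),
\]
and $W_t$ and $R_t$ are defined from $f_t$ as before.

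Call $\psi$ \emph{regular} if each of $\psi(\eta)$ and $\psi(-\eta)$ is either infinite for all $\eta>0$, or has the following properties on some interval $[0,\eta_+)$ with $0<\eta_+\le\infty$: it is $C^2$, its second derivative is positive and nondecreasing, and its first derivative increases from $0$ to $\infty$. Examples are the sub-Poisson, sub-exponential and sub-gamma functions $e^\eta-1-\eta$, $-\ln(1-\eta)-\eta$ and $\eta^2/(2(1-\eta))$, used for $\eta\ge0$ or extended evenly.

\begin{theorem}\label{th:psi}
Let $\gamma=\frac12$ if $\psi$ is regular, and $\gamma=1$ otherwise. For every penalty $H$ there is a prior such that, on every path and at every time with $L_t<\infty$,
\begin{equation}\label{eq:psi}
R_t\le\gamma\ln(1+2L_t)+H\Big(\ln\frac{1+2L_t}{V_t}\Big)+3 .
\end{equation}
For every $\alpha$, if also $W_t\le1/\alpha$, then $1+2L_t$ may be replaced by $A_t+17$. In particular, for $H=H_0$, the bound~\eqref{eq:cond} holds at these times with $\frac12$ replaced by $\gamma$, and with $C$ independent of $\psi$. Furthermore, if $e^{f_t(\eta)}$ is a supermartingale whenever $\psi(\eta)<\infty$, then $L_t<\infty$ almost surely and $P(\calE_\alpha)\ge1-\alpha$.
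\end{theorem}

The idea is to put the density $e^{-H}$ on the logarithm of the growth rate $L_t/V_t$. For each rate, we play the bet that earns it at the smallest value of $|S_t|/V_t$. The proof is in Appendix~\ref{app:psi}.

\begin{remark}[The coefficient $\gamma=1$ is needed in general]
Let $X_t=1-U_t$, with $U_t$ iid standard exponential, and let $V_t=t$. The cumulant generating function is $\psi(\eta)=\eta-\ln(1+\eta)$, and $L_1=U_1-1-\ln U_1$. Suppose a strategy has $R_1\le r$ on $\calE_\alpha$, where $r\ge0$. We have $L_1\le\ell$ when $e^{-\ell}\le U_1\le1$. Lemma~\ref{lem:budget}, whose proof does not use normality, gives $1\ge e^{-r-1}\int_{e^{-\ell}}^1du/u$. Hence $r\ge\ln\ln(1/\alpha)-1$.
\end{remark}

\section{Conclusions}\label{sec:conc}
For sub-Gaussian bets and $V_t\ge1$, we determined the optimal conditional regret up to $o(1)$ over a finite range of variances, and up to an additive constant for arbitrary nondecreasing profiles. Mixtures are optimal in both senses. A single mixture loses only lower-order terms by adapting to the horizon and the level, and similar upper bounds hold for every convex $\psi$.

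Some questions remain. We have not given a rate for the $o(1)$ in Theorem~\ref{th:minimax}, and the constant in Theorem~\ref{th:kraft}(b) is far from optimized. We also do not know the exact minimax value for a general $\psi$. The exponential example shows that it differs from the Gaussian value when $\alpha$ is very small.

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Let $W$ witness the weak attainability of $g$, and let $\sigma$ be the first time at which $W_t\ge1/\alpha$. On $\{\sigma>t\}$, the conditional form of Ville's inequality gives $P(\calE_\alpha\mid\mathcal F_t)\ge1-\alpha W_t>0$, where $\mathcal F_t$ is the information at time $t$. The event $\{\sigma>t,\ L_t-\ln W_t>g(t)\}$ belongs to $\mathcal F_t$ and meets $\calE_\alpha$ in a null set. It is therefore null. On $\{\sigma\le t\}$ we have $W_\sigma\ge1/\alpha$. Hence, almost surely,
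\begin{equation}\label{eq:dominate}
W_{t\wedge\sigma}\ge Y_t\qquad\text{for all }t\ge1 .
\end{equation}
Optional stopping for the nonnegative supermartingale $(W_{t\wedge\sigma})$ proves the first claim. If $g(1)<0$, then $Y_1>1$ everywhere, contradicting that claim for $\tau=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:passage}]
By symmetry, take $\eta>0$. Under $P_\eta$, the variables $\xi_t=X_t-\eta$ are iid standard normal. With $M_t=\xi_1+\dots+\xi_t$, we have $Z_t=\eta\sqrt t+M_t/\sqrt t$. Each requirement below that $k_0$ be large depends only on $\eps$.

\emph{Early times.} Let $n_0=\eps^2n/a_k^2\le2^{k-1}$. The Kullback--Leibler divergence between the laws of the first $\lfloor n_0\rfloor$ observations under $P_\eta$ and $P$ is at most $n_0\eta^2/2=\eps^2/2$. Pinsker's inequality gives
\begin{equation}\label{eq:early}
P_\eta(\tau\le n_0)\le F_k+\eps/2 .
\end{equation}

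\emph{Small noise.} Let $J'=\{j\in J:j\le k,\ 2^j>n_0\}$, and note that $k\in J'$. Let $\mathcal G$ be the event that
\begin{itemize}
\item $|M_t|<\eps a_j\sqrt t$ for all $j\in J'$ and $2^{j-1}\le t\le2^j$, and
\item $|\xi_t|\le k$ for all $t\in I_k$.
\end{itemize}
Put $\Delta=1+\log_2(a_k^2/\eps^2)\ge1$. Each $j\in J'$ has $k-j\le\Delta$. Thus $|J'|\le\Delta+1$ and, by~\eqref{eq:adm}, $a_j^2\ge(1-\eps)a_k^2/\Delta$. The maximal inequality $P_\eta(\max_{t\le s}|M_t|\ge x)\le2e^{-x^2/(2s)}$, with $s=2^j$ and $x=\eps a_j2^{(j-1)/2}$, gives
\[
P_\eta(\mathcal G^c)\le2(\Delta+1)\exp\Big(-\frac{\eps^2(1-\eps)a_k^2}{4\Delta}\Big)+2^ke^{-k^2/2}\le\frac\eps2
\]
for large $k_0$. In view of~\eqref{eq:early}, it remains to show that $\calA_k\cap\{\tau>n/\rho\}$ holds on $\mathcal G\cap\{\tau>n_0\}$. We work on the latter event.

\emph{No stopping up to $n/\rho$.} Let $j\in J'$ with $j<k$, and let $t\in I_j$. Since $k-j\le2^{k-j-1}$, condition~\eqref{eq:adm} gives $a_k^2\le2^{k-j-1}a_j^2/(1-\eps)$. Hence
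\[
\eta^2t\le\frac{a_k^2\,2^j}{\rho2^{k-1}}\le\frac{a_j^2}{\rho(1-\eps)}=(1-\eps)^2a_j^2 ,
\]
and so $|Z_t|<a_j$. If instead $2^{k-1}\le t\le n/\rho$, then $\eta\sqrt t\le a_k/\sqrt\rho\le(1-\eps)a_k$, and so $|Z_t|<a_k$. Therefore $\tau>n/\rho$.

\emph{Stopping by $\rho n$.} For large $k_0$, the time $t=\lfloor\rho n\rfloor$ is at least $n/(1-\eps)^2$ and lies in $I_k$. At that time $Z_t>a_k/(1-\eps)-\eps a_k\ge a_k$. Thus $\tau\in I_k$.

\emph{Overshoot.} We have $|Z_{\tau-1}|<a_k$. This was shown above if $\tau-1=2^{k-1}$, and holds by the definition of $\tau$ otherwise. Consequently,
\[
|Z_\tau|-a_k\le\frac{|X_\tau|}{\sqrt\tau}\le\frac{\eta+k}{2^{(k-1)/2}}\le\frac{(k+1)\,b_k}{2^{(k-1)/2}} .
\]
On the other hand, $g_k\le k\ell$ implies $b_k^2\le2(k+1)\ell$, so
\[
b_k-a_k=\frac{2\eps\ell}{a_k+b_k}\ge\frac{\eps\ell}{b_k}\ge\frac{\eps\,b_k}{2(k+1)} .
\]
For large $k_0$, the last two displays give $|Z_\tau|\le b_k$.
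\end{proof}

\section{Proofs from Section~\ref{sec:psi}}\label{app:psi}
\begin{proof}[Proof of Theorem~\ref{th:psi}]
\emph{The prior.} For $x>0$, let $\varphi(x)=\sup_{\eta\ge0}(\eta x-\psi(\eta))$. Let $\bar y$ be the supremum of the finite values of $\varphi$, with $\bar y=0$ if there are none. For $0<y<\bar y$, consider
\[
h_y(\eta)=\frac{y+\psi(\eta)}{\eta},\qquad\eta>0 .
\]
If $y<\varphi(x)<\infty$, then $\inf h_y<x$. For such an $x$ we also have $h_y(\eta)\ge x-(\varphi(x)-y)/\eta$, so $\liminf_{\eta\to\infty}h_y(\eta)\ge x$. Moreover, $h_y(\eta)\to\infty$ as $\eta\to0$. By lower semicontinuity, $h_y$ has a minimizer $\eta(y)$. For $y<y'$, adding the two optimality inequalities gives $(y'-y)/\eta(y')\le(y'-y)/\eta(y)$. So $\eta(\cdot)$ is nondecreasing on $(0,\bar y)$, hence measurable. Set $\eta(y)=0$ for $y\ge\bar y$.

Let $\Pi_+$ be the law of $\eta(e^U)$, where $U$ has density $e^{-H}$. Let $\Pi_-$ be the reflection of the same construction for $\psi(-\,\cdot)$. The prior is $\Pi=\frac13(\delta_0+\Pi_++\Pi_-)$.

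\emph{The path-wise bound.} If $L_t\le1$, the atom at zero gives $R_t\le1+\ln3<3$. Otherwise, assume by symmetry that $x=S_t/V_t>0$. Then $y_*=L_t/V_t$ equals $\varphi(x)$. For $s>0$ and $y=y_*e^{-s}$, we have $h_y(\eta(y))<x$, that is, $f_t(\eta(y))>V_ty$. Thus
\begin{equation}\label{eq:loss1}
L_t-f_t(\eta(y))\le L_t(1-e^{-s})\le L_ts .
\end{equation}

If $\psi$ is regular, this can be improved. Define $\eta_*$ by $\psi'(\eta_*)=x$, and let
\[
\chi(\eta)=\eta\psi'(\eta)-\psi(\eta)=\int_0^\eta u\psi''(u)\,du .
\]
Then $\chi(\eta_*)=y_*$. Since $h_y'(\eta)=(\chi(\eta)-y)/\eta^2$, the point $\eta=\eta(y)$ solves $\chi(\eta)=y$ and lies below $\eta_*$. The ratio $\chi(\eta)/\eta^2=\int_0^1u\psi''(u\eta)\,du$ is nondecreasing, so $\eta/\eta_*\ge e^{-s/2}$. Taylor's formula now gives
\begin{equation}\label{eq:loss2}
L_t-f_t(\eta)=V_t\int_\eta^{\eta_*}(u-\eta)\psi''(u)\,du\le V_t\Big(1-\frac\eta{\eta_*}\Big)(y_*-y)\le\frac{L_ts^2}2 .
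\end{equation}

By~\eqref{eq:loss1} or~\eqref{eq:loss2}, we have $f_t(\eta(e^U))\ge L_t-1$ whenever $0<\ln y_*-U\le L_t^{-\gamma}$. As $H$ is $\frac12$-Lipschitz and $L_t>1$, this event has probability at least $L_t^{-\gamma}e^{-H(\ln y_*)-1/2}$. Hence
\[
R_t\le\gamma\ln L_t+H\big(\ln(L_t/V_t)\big)+\tfrac32+\ln3 .
\]
The right side is nondecreasing in $L_t$ because $\gamma\ge\frac12$. Replacing $L_t$ by $1+2L_t$ proves~\eqref{eq:psi}.

\emph{The conditional bound.} Put $z=1+2L_t$ and $G=H(-\ln V_t)$. By~\eqref{eq:psi}, $R_t\le\frac32\ln z+G+3$. If $W_t\le1/\alpha$, then $z\le7+2(\ell+G)+3\ln z$. Since $3\ln z\le z/2+5/2$, we get $z\le4(\ell+G)+19=A_t+17$. The rest follows by monotonicity, as in the proof of Theorem~\ref{th:path}.

\emph{Stochastic data.} The concave function $f_t$ is at most $\eta S_t$. If $L_t=\infty$, it must therefore tend to $+\infty$ as $\eta\to+\infty$ or as $\eta\to-\infty$. Since $\E e^{f_t(\pm n)}\le1$ for every integer $n$, Fatou's lemma shows that both events are null. Finally, $W_t$ is a nonnegative supermartingale, so Ville's inequality gives $P(\calE_\alpha)\ge1-\alpha$.
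\end{proof}

\end{document}
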